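# Model-Free Best Policy Identification in Average-Reward CMDPs: The Exact Price of Low Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies best policy identification (BPI) under a regret budget in communicating average-reward constrained Markov decision processes (CMDPs). A learner follows one trajectory for $T$ steps, keeps its regret and constraint violations below $R$, and then returns a single stationary policy. For well-separated episodic CMDPs, Zhou, Wei and Ying (2023) gave a model-free learner with square-root regret whose final policy is about as accurate as its average regret. We prove that no learner can do this under the average-reward criterion, and we determine what is possible instead. For a fixed number of constraints, large $T$, and every budget $R$ above a threshold of order $\tilde{\mathcal O}(\sqrt T)$, the minimax error of the returned policy is

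$$\Theta\left(\sqrt{\frac{D\min\{S,D\}}{R}}+\left(\frac{D\min\{S,D\}}{T}\right)^{1/3}\right),$$

where $S$ is the number of states and $D$ is the diameter. Square-root regret therefore forces an error of order $T^{-1/4}$, up to logarithms. The whole frontier is attained by a model-free algorithm, Refinement-Connection-Identification (RCI). It stores $\mathcal O(SA)$ numbers, where $A$ is the number of actions, and needs no separation, mixing or Slater condition. We also show that mixed policies face the same conflict with regret up to logarithmic factors, and that a learner may have to randomize in every state even though an optimal policy randomizes in at most one.

## 1 Introduction

Many reinforcement learning problems never reset and carry long-run constraints, such as a power budget or a minimum service rate. They are modeled as average-reward CMDPs (Altman, 1999). A learner in such a system should perform well while it learns, and it should end with a policy that can be deployed afterwards.

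Zhou et al. (2023) studied these two goals together in episodic CMDPs. Their algorithm, PRI, is model-free. On well-separated instances it has $\tilde{\mathcal O}(\sqrt K)$ regret over $K$ episodes and returns one policy with error $\tilde{\mathcal O}(1/\sqrt K)$. It rests on *limited stochasticity*: with $N$ constraints, some optimal policy randomizes in at most $N$ states. Ross (1989) proved this property for unichain average-reward CMDPs. Yet, as Zhou et al. point out, the online algorithms for the average-reward criterion do not identify a policy. We address the following question.

> **In an average-reward CMDP, how accurate a single policy can be identified with regret and constraint violation at most $R$, and can a model-free algorithm reach this accuracy?**

There are two difficulties.

(i) Acting well can require much less information than describing a good stationary policy. Take two states. Staying in the first earns reward 1, staying in the second earns utility 1, and the average utility must be at least $1/2$. An attempt to switch earns nothing and succeeds with an unknown probability. A learner can switch once, at time $T/2$. A stationary policy must switch at random, so its division of time depends on the ratio of the two success probabilities. Every observation of these probabilities costs one unit of reward or utility.

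(ii) The diameter does not bound the mixing time or the bias span of an optimal constrained policy. Running the policy induced by a nearly optimal occupancy measure can therefore produce a very different occupancy measure. A model-free learner must correct this without storing the transition kernel.

RCI treats an occupancy measure as a list of plays to be carried out, and replays that list to collect the data that improve it. Our contributions are the following.

- **The frontier.** We determine the minimax identification error under a regret budget, with matching dependence on $T$, $R$, $S$ and $D$ up to constants (Theorems 4.4 and 4.5). The error does not depend on $A$. For $R=T^\beta$ with $1/2<\beta\le 2/3$, it is of order $T^{-\beta/2}$.
- **A model-free algorithm.** RCI attains the frontier with $\mathcal O(SA)$ memory. To our knowledge it is also the first algorithm with this memory and $\tilde{\mathcal O}(\sqrt T)$ regret and violation for average-reward CMDPs without a mixing assumption. The previous rate was $\tilde{\mathcal O}(T^{5/6})$ (Wei et al., 2022).
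- **Two episodic tools fail.** Returning a mixture of policies does not remove the conflict with regret, even in ergodic CMDPs (Theorem 4.6). Policies with limited stochasticity cannot be learned within any horizon fixed in advance (Theorem 4.7).

## 2 Related Work

**Best policy identification.** Zhou et al. (2023) is the closest work in aim, and our last phase uses their idea of normalizing visit counts. For unconstrained average-reward MDPs, Tuynman et al. (2024) give online BPI algorithms and explain why converting regret bounds into BPI guarantees is delicate. Wei, Li and Yang (2025) obtain $\epsilon^{-2}$ sample bounds for average-reward CMDPs with a generative model. They return mixtures, and their bounds scale with the bias spans of all deterministic policies, which we do not bound. In bandits, Bubeck et al. (2009) found an instance-dependent conflict between regret and identification. Simchi-Levi and Wang (2023) found a frontier of the form $\epsilon\sqrt R\asymp1$ for estimating treatment effects. Here that form governs the minimax error of the policy itself.

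**Model-based and model-free algorithms for average-reward CMDPs.** Table 1 lists results that need no mixing assumption. They allow weakly communicating models but depend on bias spans, so their assumptions and ours are not comparable. The $\tilde{\mathcal O}(\sqrt T)$ algorithm of Yu, Bae and Lee (2026) estimates the kernel and assumes Slater's condition and an optimal stationary policy. Optimal stationary policies need not exist in communicating CMDPs, although nearly optimal ones do (Ross and Varadarajan, 1989; see also the two-state example of Yu, Baek and Lee, 2026).

*Table 1. Dependence on $T$ and $R$, without logarithms.*

| Algorithm | $\mathcal O(SA)$ memory | Regret | Violation | Error of a single policy |
|---|---|---|---|---|
| Chen et al. (2022), nonconvex planning | no | $\sqrt T$ | $\sqrt T$ | none given |
| Yu, Baek and Lee (2026) | no | $T^{2/3}$ | $T^{2/3}$ | none given |
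| Yu, Bae and Lee (2026) | no | $\sqrt T$ | $\sqrt T$ | none given |
| Wei et al. (2022) | yes | $T^{5/6}$ | $0$ | none given |
| **RCI** | yes | any $R\gtrsim\sqrt T$ | $R$ | $R^{-1/2}+T^{-1/3}$ (optimal) |

**Techniques.** We use delayed Q-learning updates (Strehl et al., 2006), count doubling (Jaksch et al., 2010), sample collection by navigation (Tarbouriech et al., 2021), stochastic saddle-point methods for the linear program (Juditsky et al., 2011; Jin and Sidford, 2020), and the path method for Poincaré inequalities (Diaconis and Stroock, 1991).

## 3 Problem Formulation

The CMDP has $S\ge2$ states, $A$ actions, an initial state $o$ and an unknown kernel $P$. The reward $r$, the utilities $g^{(1)},\dots,g^{(N)}$ and the thresholds $\rho^{(n)}$ are known and take values in $[0,1]$. The learner knows $T$ and a bound $D$ on the diameter: any state can be reached from any other in at most $D$ expected steps under some policy. Put $d=SA$ and $L=\min\{S,D\}$.

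A *weight* is a nonnegative vector $w$ indexed by state-action pairs. Write $|w|=\|w\|_1$, $w(x)=\sum_aw(x,a)$ and $\pi_w(a|x)=w(x,a)/w(x)$. Let $\mathbf 1_x$ denote a unit vector. The *imbalance* of $w$ is

$$b(w)=\sum_{x,a}w(x,a)\big(P(\cdot|x,a)-\mathbf 1_x\big)\in\mathbb R^S .$$

It is linear in $w$, and $\|b(w)\|_1\le2|w|$. The benchmark is the usual linear program, which we assume feasible:

$$J^*=\max\big\{\langle q,r\rangle:\ q\ge0,\ |q|=1,\ b(q)=0,\ \langle q,g^{(n)}\rangle\ge\rho^{(n)}\ \ \forall n\in[N]\big\}.\tag{1}$$

Set $g^{(0)}=r$ and $\rho^{(0)}=J^*$. Performance during learning is measured by

$$\text{Regret}(T)=\sum_{t=1}^T\big(J^*-r(x_t,a_t)\big),\qquad \text{Violation}^n(T)=\sum_{t=1}^T\big(\rho^{(n)}-g^{(n)}(x_t,a_t)\big).$$

Define the *deficit* $\operatorname{def}(w)=\max_{0\le n\le N}\langle w,\rho^{(n)}-g^{(n)}\rangle$. It is subadditive, positively homogeneous and 1-Lipschitz in $\ell_1$. The deficit of the visit counts of the trajectory bounds the regret and every violation.

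For a stationary policy $\pi$, let $J^{\pi,n}$ be the expected long-run average of $g^{(n)}$ from $o$. The policy is *$\epsilon$-optimal* if $J^{\pi,n}\ge\rho^{(n)}-\epsilon$ for all $0\le n\le N$. A decision $\pi(\cdot|x)$ is *greedy* if it is a point mass and *stochastic* otherwise. A *mixed policy* draws one stationary policy at the start and follows it forever. Its values are the corresponding averages.

An algorithm is *model-free* if it stores $\mathcal O(SA)$ numbers. The known functions $g^{(n)}$ are read-only input. We treat projection onto an explicitly given polytope, including the test for emptiness, as a primitive.

**Conventions.** Fix $\delta\in(0,1)$ and put

$$\lambda=\log\frac{4(N+1)}\delta,\qquad \iota=\Big\lceil C_0\log\frac{(N+1)T}\delta\Big\rceil .$$

The symbols $c,C,C_0,C_1$ denote universal constants, and $\mathrm{poly}$ denotes a factor at most $C(SAD\iota)^C$. The factor $\Gamma$ is one such polynomial, chosen last so that it dominates the others. For the upper bound we assume $T\ge\Gamma^6$ throughout.

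An event is *likely* if, given the past, it fails with probability at most $T^{C}e^{-\iota}$. We use at most $T^C$ likely events, each needed only when the earlier ones have occurred. For large $C_0$, they all occur with probability at least $1-\delta/(2T)$.

## 4 RCI (Refinement-Connection-Identification)

We first describe three procedures for moving through an unknown MDP with $\mathcal O(d)$ memory. The lemmas are proved in Appendix A.

**Go($y$)** makes a trip to $y$. It keeps a table $Q$, initially zero, and sets $V(y)=0$ and $V(x)=\min_aQ(x,a)$ for $x\ne y$. It plays an action minimizing $Q$ until it reaches $y$. The plays of each pair are grouped into stages of $k_0=\lceil2D^2\iota\rceil$ plays. At the end of a stage of $(x,a)$, it sets

$$Q(x,a)\leftarrow\max\{Q(x,a),\ \tfrac12+\bar V\},$$

where $\bar V$ averages the values $V(\text{next state})$ seen during the stage. Each trip uses new tables unless we say otherwise.

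**Lemma 4.1 (Travel).** *There is $\tau_0=\mathrm{poly}$ such that it is likely that $j\le T$ trips to $y$ that share their tables take at most $2Dj+\tau_0$ steps in total, whatever their starting states.*

**Replay($w$)** gives each pair the quota $\lceil w(x,a)\rceil$ and runs until all quotas are used. If the current state has quota left, it plays such an action and reduces that quota by one. Otherwise it calls Go to reach a state with quota left. Steps inside Go use no quota.

**Lemma 4.2 (Replay).** *If $|w|\le T$, it is likely that the visit counts $\hat w$ of Replay($w$) satisfy $\hat w\ge w$ and $|\hat w-w|\le\mathrm{poly}\cdot(\|b(w)\|_1+\sqrt T)$.*

Our optimization method needs about $\sqrt T$ successive batches of data, so it cannot afford a full replay for each batch. The third procedure takes part of a replay and records the remainder in a global vector, the *ledger*.

**Sample($v,e$)**, for a weight $v>0$ and a pair $e=(x,a)$, repeats the following *attempt*.

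1. Add the *credit* $4dv+\mathbf 1_e$ to the ledger and call Go($x$).
2. Play $e$ and then follow $\pi_v$, subtracting each play from the ledger.
3. End the attempt just before its plays of some pair would exceed this attempt's credit for that pair.

The procedure stops as soon as $e$ has been played $\lceil v(e)\rceil$ times outside Go. The next states of these plays are its samples. The ledger is always nonnegative.

**Lemma 4.3 (Sampling).** *If $\|b(v)\|_1\le1/2$, it is likely that Sample($v,e$) makes at most $2\iota$ attempts.*

The parameters of RCI are

$$\Delta=C_1d\sqrt{\iota T},\qquad K=\lceil4d+6d\iota\sqrt S\,\Delta\rceil,\qquad B=12d^3\iota^4,\qquad n_0=\frac{T}{32dB},$$

$$\bar R=\min\{R,(DL\lambda T^2)^{1/3}\},\qquad m=\lfloor\bar R/(72D)\rfloor .$$

Note that $\sqrt T\le K\le\mathrm{poly}\sqrt T$. When $R\ge\Gamma\sqrt T$ and $T\ge\Gamma^6$,

$$\Gamma\sqrt T\le\bar R\le T/\Gamma .\tag{2}$$

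**Algorithm 1: RCI**

1. *Refinement.* Run Algorithm 2 to obtain a probability vector $\bar q$.
2. *Connection.* Call Go($o$). For each $y\ne o$, make $m_y=\lceil m(\bar q(y)+1/S)\rceil$ round trips from $o$ to $y$ and back. For a given $y$, the outbound trips share their tables, and so do the return trips. Let $z$ be the visit counts of all round trips.
3. *Identification.* Put $w=\frac T4\bar q+z$. Run Replay($w$) and then Go($o$). Let $\hat w$ be the visit counts of this phase, and set $\hat\pi=\pi_{\hat w}$.
4. If $T'$ steps remain, run Replay($T'\bar q$) until time $T$. Output $\hat\pi$.

**Algorithm 2: Refinement**

1. Set $u\equiv1$ and the ledger to zero.
2. While $|u|<n_0$, run the following *epoch*.
   - For each pair $e$, bisect over $\theta\in\{0,\frac1T,\dots,1\}$. At $\theta$, call Solve on
   $$\mathcal W_{e,\theta}=\big\{0\le w\le u:\ w(e)=u(e),\ \langle w,r-\theta\rangle\ge0,\ \langle w,g^{(n)}-\rho^{(n)}\rangle\ge0\ \ \forall n\in[N]\big\}.$$
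   Move up if Solve returns a weight and down if it rejects.
   - Keep the returned weight $w$ with the largest $\theta$, and set $u\leftarrow u+w$.
3. Replay the ledger and return $\bar q=u/|u|$.

To define Solve, write $w=u\circ\alpha$ (the entrywise product) with $\alpha\in[0,1]^d$. Then $b(w)=G\alpha$, where column $e=(x,a)$ of $G$ is $u(e)(P(\cdot|e)-\mathbf 1_x)$. A *query* at $(\alpha,\phi)$ runs Sample($u/K,e$) for every $e$ and returns $\hat G\alpha$ and $\hat G^\top\phi$. Here $\hat G$ is $G$ with each $P(\cdot|e)$ replaced by the empirical distribution of the new samples. Both products are running sums, so $\hat G$ is never stored.

**Algorithm 3: Solve($\mathcal W$)**

1. If $\mathcal W$ is empty, reject.
2. Repeat $2\iota$ times:
   - Run $K$ stochastic extragradient iterations (Appendix B) on $\min_{u\circ\alpha\in\mathcal W}\max_{\|\phi\|_2\le1}\phi^\top G\alpha$ to obtain $\bar\alpha$.
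   - Average $\hat G\bar\alpha$ over $K$ more queries. If the average has Euclidean norm at most $2\Delta$, return $u\circ\bar\alpha$.
3. Reject.

If an epoch finds no weight, or time runs out before $\hat\pi$ is formed, RCI acts arbitrarily. At all times it holds a constant number of vectors of length at most $d$, so it is model-free.

**Theorem 4.4.** *Let $T\ge\Gamma^6$ and $R\ge\Gamma\sqrt T$. With probability at least $1-\delta$:*

- *the regret and every constraint violation of RCI are at most $R$, and*
- *the stationary policy $\hat\pi$ is $\epsilon$-optimal with*
$$\epsilon=C\left(\sqrt{\frac{DL\lambda}{R}}+\Big(\frac{DL\lambda}{T}\Big)^{1/3}\right).$$

*The expected regret and expected violations are also at most $R$.*

The proof is in the next section. As in Zhou et al. (2023), tightening gives zero violation under Slater's condition. If the Slater margin is $\zeta\ge\bar R/T$, raise each threshold by $\bar R/T$ and use budget $\bar R$. Mixing an optimal solution with the Slater point shows that $J^*$ drops by at most $\bar R/(\zeta T)$. The violations are then at most zero and the regret is at most $(1+1/\zeta)\bar R$.

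The next three theorems hold for all algorithms, with any amount of memory. They are proved in Appendix E.

**Theorem 4.5.** *Let $S\ge2$, $D\ge4$ and $\epsilon\le10^{-3}$. Consider the CMDPs with at most $S$ states, two actions, one constraint and diameter at most $D$. Suppose that on each of them an algorithm has expected regret and violation at most $R$ and returns an $\epsilon$-optimal stationary policy with probability at least $3/4$. Then*

$$R\ge\frac{cDL}{\epsilon^2}\qquad\text{and}\qquad T\ge\frac{cDL}{\epsilon^3}.$$

For fixed $N\ge1$ and $\delta=1/4$, Theorems 4.4 and 4.5 match up to constants and give the frontier stated in the abstract.

In episodic problems, the uniform mixture of the policies used during learning has expected shortfall equal to the average regret or violation. The next theorem rules out any such conversion here.

**Theorem 4.6 (Mixed policies).** *Let $k$ be the smallest even integer with $k\ge\log_2(T/\epsilon)$, and suppose $0<\epsilon\le2^{-15}k^{-3}$. There are two CMDPs with $k$ states, two actions, two constraints, diameter at most $2k$ and all transition probabilities positive, with the following property. Any algorithm that returns an $\epsilon$-optimal mixed policy with probability at least $3/4$ on both has expected regret or violation at least $c/(k^6\epsilon^2)$ on one of them.*

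**Theorem 4.7 (Limited stochasticity cannot be learned).** *For all $S\ge2$ and $T$, there are two CMDPs with $S$ states, two actions, one constraint and diameter at most $4S$, each having an optimal stationary policy with at most one stochastic decision, with the following property. Suppose an algorithm returns a $10^{-3}$-optimal stationary policy with probability at least $0.9$ on both. Then on each of them, with probability at least $3/4$, all $S$ decisions of the returned policy are stochastic.*

## 5 Analysis

We give one theorem for each phase. The first says that Refinement finds a nearly balanced, nearly optimal occupancy measure at square-root cost.

**Theorem 5.1 (Refinement).** *It is likely that Refinement lasts at most $T/8+\mathrm{poly}\sqrt T$ steps, that its visit counts have deficit at most $\mathrm{poly}\sqrt T$, and that*

$$\operatorname{def}(\bar q)\le\mathrm{poly}/T,\qquad\|b(\bar q)\|_1\le\mathrm{poly}/\sqrt T .$$

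The proof is in Appendix B. The policy $\pi_{\bar q}$ may still be poor, because a small imbalance can move much of the stationary mass of a badly connected chain. The second phase spends regret on connectivity, which we measure by the Dirichlet form

$$\mathcal E_w(h)=\sum_{x,a,x'}w(x,a)P(x'|x,a)\big(h(x')-h(x)\big)^2 .$$

**Theorem 5.2 (Connection).** *It is likely that $|z|\le18Dm$, that $\|b(z)\|_1\le\mathrm{poly}\sqrt T$, and that every $h$ with $h(o)=0$ satisfies*

$$\sum_y\Big(\bar q(y)+\frac1S\Big)h(y)^2\le\frac{12L}m\,\mathcal E_z(h).\tag{3}$$

The proof is in Appendix C. The last theorem, proved in Appendix D, says that the normalized counts reproduce the averages observed in the third phase.

**Theorem 5.3 (Identification).** *Given the conclusions of Theorems 5.1 and 5.2, it is likely that $|\hat w-w|\le\mathrm{poly}\sqrt T$. On the likely events, and outside a further event of probability at most $\delta/2$,*

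$$\Big|J^{\hat\pi,n}-\frac{\langle\hat w,g^{(n)}\rangle}{|\hat w|}\Big|\le C\sqrt{\frac{L\lambda}m}\qquad\text{for all }0\le n\le N .$$

*Proof of Theorem 4.4.* Assume all likely events occur. The three phases take at most $3T/8+36Dm+\mathrm{poly}\sqrt T$ steps, which is less than $T$ by (2).

By Lemma 4.2 and Theorem 5.1, an uninterrupted Replay($T'\bar q$) has counts within $\mathrm{poly}\sqrt T$ of $T'\bar q$ in $\ell_1$. Stopping it after $T'$ steps removes at most $\mathrm{poly}\sqrt T$ plays. Hence the counts of all steps after Refinement are within $\mathrm{poly}\sqrt T$ of $2z+(T/4+T')\bar q$. The deficit of the whole trajectory is therefore at most

$$36Dm+\mathrm{poly}\sqrt T\le\tfrac34\bar R .$$

The failure of a likely event adds at most $T\cdot\delta/(2T)<1$ to the expectation. This proves the claims on regret and violation.

In the same way $\operatorname{def}(\hat w)\le\bar R$, and $|\hat w|\ge T/4$. Theorem 5.3 gives, for every $n$,

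$$\rho^{(n)}-J^{\hat\pi,n}\le\frac{4\bar R}T+C\sqrt{\frac{DL\lambda}{\bar R}} .$$

Substituting the definition of $\bar R$ gives the stated error. ∎

## 6 Conclusions

In communicating average-reward CMDPs, identifying an $\epsilon$-optimal stationary policy costs regret or violation of order $D\min\{S,D\}/\epsilon^2$. As a result, no algorithm is rate-optimal for both regret and identification. RCI attains the resulting frontier with $\mathcal O(SA)$ memory. Our polynomial $\Gamma$ is large and has not been optimized, so we do not locate the left endpoint of the frontier sharply in $S$, $A$ and $D$. We also leave open the necessity of the logarithm in $N$, and the extensions to an unknown horizon and to weakly communicating models.

## A Proofs of the Technical Lemmas

Let $\mathcal T$ be a set of at most $2T$ steps, where membership of $t$ is decided before $x_{t+1}$ is drawn. Let $w$ be its visit counts. Azuma's inequality, applied to each of the $2^S$ sign vectors, shows that it is likely that

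$$\Big\|\sum_{t\in\mathcal T}(\mathbf 1_{x_{t+1}}-\mathbf 1_{x_t})-b(w)\Big\|_1\le C\sqrt{S\iota T}.\tag{4}$$

### A.1 Proof of Lemma 4.1 (Travel)

Put $\tau_0=2SD+4k_0d(D+1)$, and consider the first $t$ steps of the trips, where $t\le2Dj+\tau_0+1$. Let $V^*\in[0,D]^S$ be the optimal expected hitting time of $y$, and let $Q^*=1+PV^*$.

By Hoeffding's inequality and the choice of $k_0$, it is likely that in every completed stage the average of $V^*(\text{next state})$ is at most $PV^*(x,a)+1/2$. Induction over the updates then gives $Q\le Q^*\le D+1$ and $V\le V^*\le D$.

Let $V_s$ be the table before step $s$. During a stage of $(x,a)$, each play has $V_s(x_s)=Q(x,a)$, and this value is constant. So the sum of $\frac12+V_s(x_{s+1})-V_s(x_s)$ over a completed stage is at most $k_0$ times the increase of $Q(x,a)$ at its end. An incomplete stage contributes at most $k_0(D+1)$. Therefore

$$\frac t2\le2k_0d(D+1)+\sum_{s\le t}\big(V_s(x_s)-V_s(x_{s+1})\big).$$

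The last sum telescopes within each trip, apart from the increases of $V$, which total at most $SD$. It is thus at most $jD+SD$. This gives $t\le2Dj+\tau_0$, so the trips end by that time. ∎

### A.2 Proof of Lemma 4.2 (Replay)

Call a state *exhausted* when it has no quota left. The exhausted sets at the starts of trips are nested, so there are at most $S$ different ones. Fix one of them, $E$.

No trip leads from $E^c$ into $E$. Indeed, if a trip starts outside $E$, the exhausted set at that moment is not contained in $E$. It therefore contains $E$, and the destination lies outside it.

Contract each trip to a single move. The resulting walk leaves $E$ at most once more than it enters $E$. Hence the number of trips from $E$ to $E^c$ is at most one plus the net number of quota steps entering $E$. Applying (4) to the quota steps bounds this by

$$1+\|b(\lceil w\rceil)\|_1+C\sqrt{S\iota T}\le1+2d+\|b(w)\|_1+C\sqrt{S\iota T}.$$

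Every trip leaves the set that is exhausted at its start, so the total number of trips is at most $S$ times this bound. Each trip takes $\mathrm{poly}$ steps by Lemma 4.1, and rounding adds at most $d$ plays. ∎

### A.3 Proof of Lemma 4.3 (Sampling)

It suffices to show that each attempt finishes the procedure with conditional probability at least $1/2$.

Under $\pi_v$, the pairs form a Markov chain with kernel $\Pi(e',(x,a))=P(x|e')\pi_v(a|x)$. We have $(v\Pi-v)(x,a)=b(v)(x)\,\pi_v(a|x)$. For the analysis only, kill the chain on arrival at $e'$ with probability $(1-v(e')/(v\Pi)(e'))_+$. The killed kernel $\Pi'$ satisfies $v\Pi'=\min\{v\Pi,v\}\le v$. If $\chi(e')$ is the probability of being killed in the step after $e'$, then

$$\langle v,\chi\rangle=|v|-|v\Pi'|=\tfrac12\|b(v)\|_1\le\tfrac14 .$$

Consider an excursion that starts at $e$ and ends just before the return to $e$ or on being killed. Let $\gamma_t(e')$ be its expected number of visits to $e'$ up to time $t$. Then $\gamma_t(e)=1$, and $\gamma_{t+1}(e')=(\gamma_t\Pi')(e')$ for $e'\ne e$. Induction gives $\gamma_t\le v/v(e)$. In particular, the excursion ends almost surely.

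Now run $\lceil v(e)\rceil-1\le v(e)$ excursions, stopping if the chain is killed. The expected visit counts are at most $v$. The probability of being killed is therefore at most $\langle v,\chi\rangle\le1/4$. By Markov's inequality and a union bound, the probability that the count of some $e'$ exceeds $4dv(e')$ is at most $1/4$. If neither happens, the attempt can complete these excursions and play $e$ once more within its credit. ∎

## B Proof of Theorem 5.1 (Refinement)

We use the Euclidean case of the stochastic mirror-prox theorem (Juditsky et al., 2011). Let $\mathcal Y$ be a compact convex set of diameter at most $\Omega$, and let $F$ be monotone and $\Lambda$-Lipschitz on $\mathcal Y$. Suppose each query returns a conditionally unbiased estimate $\hat F$ with mean squared error at most $\sigma^2$. Iterate

$$y_i'=\operatorname{proj}_{\mathcal Y}\big(y_i-\gamma\hat F(y_i)\big),\qquad y_{i+1}=\operatorname{proj}_{\mathcal Y}\big(y_i-\gamma\hat F(y_i')\big).$$

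For a step size $\gamma$ determined by $\Lambda,\sigma,\Omega$ and $K$, the average $\bar y$ of $y_1',\dots,y_K'$ satisfies

$$\mathbb E\max_{y\in\mathcal Y}\langle F(y),\bar y-y\rangle\le C\Big(\frac{\Lambda\Omega^2}K+\frac{\sigma\Omega}{\sqrt K}\Big).\tag{5}$$

**Lemma B.1.** *Suppose $|u|\le T$ and $\|b(u)\|_1\le K/2$. It is likely that any weight $w$ returned by Solve($\mathcal W$) has $\|b(w)\|_2\le3\Delta$, and that Solve does not reject if $\mathcal W$ contains a weight with zero imbalance.*

*Proof.* Lemma 4.3 applies to every call of Sample. We may draw the samples of each call in advance, independently from $P(\cdot|e)$, and reveal them at the corresponding plays. The computations of Solve are functions of these independent draws, so the lengths of the attempts cause no bias.

Take $F(\alpha,\phi)=(G^\top\phi,-G\alpha)$. It is skew-symmetric, hence monotone, and we may take $\Lambda=2T$ and $\Omega^2=d+4$. Moreover,

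$$\mathbb E\|\hat G-G\|_F^2\le\sum_e\frac{u(e)^2}{\lceil u(e)/K\rceil}\le KT ,$$

so we may take $\sigma^2=(d+1)KT$. Since $K\ge\sqrt T$, the right side of (5) is at most $\Delta/2$ for large $C_1$.

Here $\langle F(y),\bar y-y\rangle=\phi^\top G\bar\alpha-\bar\phi^\top G\alpha$. If some feasible $\alpha$ has $G\alpha=0$, then (5) gives $\mathbb E\|G\bar\alpha\|_2\le\Delta/2$. Each repetition then has $\|G\bar\alpha\|_2\le\Delta$ with probability at least $1/2$, so it is likely that one of the $2\iota$ repetitions does.

The test average is a weighted sum over independent samples, and the squared weights total at most $\sum_eu(e)^2/(K\lceil u(e)/K\rceil)\le T$. By Hoeffding's inequality in each coordinate, its Euclidean error is likely at most $\sqrt{S\iota T}\le\Delta$. Both claims follow. ∎

**The epochs.** Each epoch doubles a coordinate of $u$ that lies in $[1,T]$, so there are at most $d\iota$ epochs. Each epoch at most doubles $|u|$, so $|u|\le2n_0\le T$ throughout. By induction and Lemma B.1,

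$$\|b(u)\|_1\le2d+3d\iota\sqrt S\,\Delta\le K/2\tag{6}$$

throughout, so the lemma applies in every epoch.

Let $q^*$ solve (1), and in a given epoch let $e$ maximize $q^*(e)/u(e)$. The weight $q^*u(e)/q^*(e)$ has zero imbalance and lies in $\mathcal W_{e,\theta}$ for every $\theta\le J^*$. The bisection for this $e$ never rejects such a $\theta$, so it accepts some $\theta\ge J^*-1/T$. The weight $w$ chosen in the epoch therefore has $\operatorname{def}(w)\le|w|/T$. Summing over epochs gives

$$\operatorname{def}(u)\le d+1 .\tag{7}$$

At the end $|u|\ge n_0=T/\mathrm{poly}$, so (6) and (7) give the bounds on $\bar q$.

**The ledger.** There are at most $d\iota$ epochs, $d\iota$ calls of Solve per epoch, $6\iota K$ queries per call, $d$ calls of Sample per query, and $2\iota$ attempts per call of Sample. The number of attempts is thus at most $BK$. Let $w_{\rm cr}$ be the sum of their credits, each of the form $4du/K+\mathbf 1_e$ with $|u|<n_0$. By (6) and (7),

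$$|w_{\rm cr}|\le\frac T8+BK,\qquad\operatorname{def}(w_{\rm cr})\le4d(d+1)B+BK,\qquad\|b(w_{\rm cr})\|_1\le(2d+2)BK .$$

Let $w_{\rm pl}\le w_{\rm cr}$ count the plays made in attempts outside Go. These plays form at most $BK$ unbroken pieces of the trajectory, so (4) gives $\|b(w_{\rm pl})\|_1\le2BK+C\sqrt{S\iota T}$.

The final ledger $w_{\rm cr}-w_{\rm pl}$ therefore has imbalance at most $\mathrm{poly}\sqrt T$. By Lemma 4.2, replaying it takes at most $\mathrm{poly}\sqrt T$ extra steps. The trips that begin the attempts take at most $BK\cdot\mathrm{poly}$ steps. Hence the counts of the whole phase are within $\mathrm{poly}\sqrt T$ of $w_{\rm cr}$, which gives the bounds on its length and deficit. ∎

## C Proof of Theorem 5.2 (Connection)

By (2), $m_y\ge m/S\ge\max\{\tau_0,24LS^2\iota\}$ and $\sum_ym_y\le2m+S\le3m$. By Lemma 4.1, the outbound trips to $y$ take at most $3Dm_y$ steps in total, and so do the return trips. Thus $|z|\le18Dm$. The round trips form a closed walk, so (4) bounds $b(z)$.

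Fix $h$ with $h(o)=0$, and erase the loops from each outbound trip to $y$. This leaves $m_y$ simple paths from $o$ to $y$, with at most $\min\{S,3D\}m_y\le3Lm_y$ transitions in total. The increments of $h$ along these paths add up to $m_yh(y)$. By the Cauchy–Schwarz inequality,

$$m_yh(y)^2\le3L\sum_{t\text{ in an outbound trip to }y}\big(h(x_{t+1})-h(x_t)\big)^2 .$$

Let $Z(x,x')$ count the transitions from $x$ to $x'$ in the round trips, and put $\bar Z(x,x')=\sum_az(x,a)P(x'|x,a)$. As the walk proceeds, $\exp(Z-2\bar Z)$ is a nonnegative supermartingale. It is therefore likely that $Z\le2\bar Z+\iota$ for all $x,x'$. This event does not depend on $h$. Summing over $y$ gives

$$\sum_{y\ne o}m_yh(y)^2\le6L\,\mathcal E_z(h)+12LS^2\iota\|h\|_\infty^2 .$$

The last term is at most half of the left side, because $m_y\ge24LS^2\iota$. Since $m_y\ge m(\bar q(y)+1/S)$, inequality (3) follows. ∎

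## D Proof of Theorem 5.3 (Identification)

The bias function of $\hat\pi$ depends on the trajectory that produced $\hat\pi$. We compare it with the bias function of $\pi_w$, which is fixed before the phase begins. Condition on the history up to that time, and write $\mathcal E=\mathcal E_w$ and $\|\cdot\|=\|\cdot\|_\infty$.

By Theorems 5.1 and 5.2 and Lemmas 4.1 and 4.2, there is $\Xi=\mathrm{poly}\sqrt T\ge\iota$ such that $\|b(w)\|_1\le\Xi$ and, on a likely event, $\hat w\ge w$ and $|\hat w-w|\le\Xi$. Put

$$\kappa=12SL/m,\qquad\Psi=2T\sqrt{L/m}.$$

By (2), we have $\kappa\Xi\sqrt{S\iota}\le1/24$, $\sqrt\kappa\,\Psi\ge1$ and $|z|\sqrt S\le T/4$. Since $\mathcal E\ge\mathcal E_z$, inequality (3) and Cauchy–Schwarz give, whenever $h(o)=0$,

$$\|h\|^2\le\kappa\,\mathcal E(h),\qquad\sum_xw(x)|h(x)|\le\frac T4\sum_x\bar q(x)|h(x)|+|z|\,\|h\|\le\Psi\sqrt{\mathcal E(h)}.\tag{8}$$

For a weight $v$, define $\mathcal B_v(\phi,h)=\sum_{x,a}v(x,a)\phi(x)\big(h(x)-Ph(x,a)\big)$. Expanding the square shows that

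$$\mathcal E(h)=2\mathcal B_w(h,h)+\langle b(w),h^2\rangle .\tag{9}$$

Both $w$ and $\hat w$ dominate $z$, the count vector of a closed walk through all states. So $\pi_w$ and $\hat\pi$ induce irreducible chains. Fix $g=g^{(n)}$. Let $(J,h)$ and $(\hat J,\hat h)$ be the gains and biases of these policies for $g$, with $h(o)=\hat h(o)=0$. Their Poisson equations say that, for every $\phi$,

$$\mathcal B_w(\phi,h)=\sum_{x,a}w(x,a)\phi(x)\big(g(x,a)-J\big),\qquad\mathcal B_{\hat w}(\phi,\hat h)=\sum_{x,a}\hat w(x,a)\phi(x)\big(g(x,a)-\hat J\big).\tag{10}$$

**Step 1: the fixed bias.** By (8)–(10), $\mathcal E(h)\le2\Psi\sqrt{\mathcal E(h)}+\kappa\Xi\,\mathcal E(h)$. Hence

$$\sqrt{\mathcal E(h)}\le4\Psi,\qquad\|h\|\le4\sqrt\kappa\,\Psi .\tag{11}$$

**Step 2: the difference of the biases.** Let $f=\hat h-h$, and let $\phi$ be $f$ minus the constant that makes $\sum_xw(x)\phi(x)=0$. Then $\|\phi\|\le2\|f\|$. Subtracting the two equations in (10) gives

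$$\mathcal B_w(\phi,\phi)=\mathcal B_w(\phi,f)=\sum_{x,a}(\hat w-w)(x,a)\,\phi(x)\big(g(x,a)-\hat J\big)-\mathcal B_{\hat w-w}(\phi,\hat h)\le\Xi\|\phi\|\big(1+2\|\hat h\|\big).$$

The term containing $J-\hat J$ has vanished by the choice of $\phi$. Applying (9) to $\phi$ yields

$$\mathcal E(f)=\mathcal E(\phi)\le4\Xi\|f\|\big(1+2\|h\|\big)+12\,\Xi\|f\|^2 .$$

By (8), the last term is at most $\mathcal E(f)/2$. With (11), we obtain

$$\sqrt{\mathcal E(f)}\le8\Xi\sqrt\kappa\big(1+2\|h\|\big)\le72\,\kappa\Xi\Psi\le\frac{3\Psi}{\sqrt{S\iota}} .\tag{12}$$

**Step 3: concentration.** The phase starts and ends at $o$. So, summing over its steps,

$$\langle b(\hat w),\psi\rangle=\sum_t\big(P\psi(x_t,a_t)-\psi(x_{t+1})\big)=:M(\psi)\qquad\text{for every }\psi .$$

For fixed $\psi$ with $\psi(o)=0$, this is a stopped martingale with increments at most $2\sqrt{\kappa\mathcal E(\psi)}$. When $|\hat w-w|\le\Xi$, its predictable variation is at most

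$$\mathcal E_{\hat w}(\psi)\le(1+4\kappa\Xi)\,\mathcal E(\psi)\le2\mathcal E(\psi).$$

Since $\kappa\iota\le1$, the inequality of Freedman (1975) gives, for $0<s\le\iota$,

$$\Pr\Big(|M(\psi)|>4\sqrt{s\,\mathcal E(\psi)}\ \text{ and }\ |\hat w-w|\le\Xi\Big)\le2e^{-s}.\tag{13}$$

Apply (13) with $s=\lambda$ to the $N+1$ fixed biases $h$. By (11), outside an event of probability $\delta/2$, they all satisfy $|M(h)|\le16\Psi\sqrt\lambda$.

Next, apply (13) with $s=\iota$ to an $\mathcal E$-orthonormal basis of $\{\psi:\psi(o)=0\}$, on which $\mathcal E$ is positive definite by (8). By linearity and Cauchy–Schwarz, it is likely that $|M(\psi)|\le4\sqrt{S\iota\,\mathcal E(\psi)}$ for all such $\psi$ at once. By (12), $|M(f)|\le12\Psi$.

Finally, taking $\phi\equiv1$ in (10) gives $|\hat w|\hat J-\langle\hat w,g\rangle=M(\hat h)=M(h)+M(f)$. Dividing by $|\hat w|\ge T/4$ proves the theorem. ∎

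## E Lower Bounds

We use the standard change of measure. Suppose two instances differ only in their kernels $P$ and $P'$, no output is $\epsilon$-optimal for both, and the algorithm succeeds on each with probability at least $3/4$. Data processing and the chain rule give

$$\sum_{x,a}\mathbb E_P[\text{plays of }(x,a)]\ \mathrm{KL}\big(P(\cdot|x,a)\,\|\,P'(\cdot|x,a)\big)\ge\mathrm{kl}(\tfrac34,\tfrac14)>\tfrac12 .\tag{14}$$

Here $\mathrm{kl}$ is the Bernoulli divergence, which satisfies $\mathrm{kl}(s,s')\le(s-s')^2/(s'(1-s'))$.

### E.1 Proofs of Theorems 4.5 and 4.7

Let $\ell=\min\{S-1,\lfloor D/4\rfloor\}\ge L/8$ and $\theta=\ell/D\le1/4$. The states are $0,\dots,\ell$, the initial state is $0$, and the actions are *left* and *right*.

- *Left* at $0$ earns reward 1. It leads to $\ell$ with probability $p^+$ and otherwise stays.
- *Right* at $\ell$ earns utility 1. It leads to $0$ with probability $p^-$ and otherwise stays.
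- All other pairs are *moves* and earn nothing. A left move succeeds with probability $\theta$, and a right move with probability $\theta^+\ge\theta$. A failed move stays in place.

All other rewards and utilities are zero, and the threshold is $1/2$. The diameter is at most $\ell/\theta=D$. We always take $p^-\le p^+\le1/D$.

A solution of (1) with reward $X$ and utility $Y$ has net leftward flow $p^+X-p^-Y$ across each edge of the path. Hence $X+Y+D(p^+X-p^-Y)\le1$. Equality holds at $Y=1/2$ for the solution that uses no right moves, so

$$J^*=\frac{1+p^-D}{2(1+p^+D)}\ge\frac12-\frac{(p^+-p^-)D}2 .$$

When $p^\pm>0$, this value is attained by a stationary policy that plays *left* at every state other than $\ell$. That policy has at most one stochastic decision.

In all instances below $J^*\ge1/2-\epsilon$. Let $X$ and $Y$ now be the long-run reward and utility of an $\epsilon$-optimal stationary policy $\pi$. Both are at least $1/2-2\epsilon$, and their sum is at most 1, so

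$$|\log(Y/X)|\le10\epsilon .\tag{15}$$

In particular, $0$ is recurrent and $\ell$ belongs to its class.

**The bound on $R$.** Take $p^\pm=0$. Let $\theta^+=\theta$ in the first instance and $\theta^+=\theta e^{21\epsilon/\ell}$ in the second. An $\epsilon$-optimal policy induces an irreducible birth–death chain. By detailed balance, $Y/X$ equals $(\theta^+/\theta)^\ell$ times a factor that depends only on $\pi$. The two ratios differ by the factor $e^{21\epsilon}$, so by (15) no policy is $\epsilon$-optimal for both instances.

Only moves carry information, and each has divergence at most $C\theta\epsilon^2/\ell^2=C\epsilon^2/(\ell D)$. By (14), the expected number of moves in the first instance is at least $c\ell D/\epsilon^2$. There $J^*=1/2$, so regret plus violation equals the number of moves. Thus $2R\ge c\ell D/\epsilon^2$.

In these two instances, deleting any action forces $X=0$ or $Y=0$. A separation assumption like that of Zhou et al. (2023) therefore does not remove this bound.

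**A balance equation.** Now let $p^\pm>0$ and $\theta^+=\theta$. Let $\alpha$ be the probability that the chain started at $0$ makes a successful move in its first step and then hits $\ell$ before $0$, divided by $\pi(\text{left}|0)$. Define $\beta$ symmetrically from $\ell$. Neither depends on $p^\pm$. Passages from $0$ to $\ell$ and from $\ell$ to $0$ have the same long-run rate, so

$$\frac YX=\frac{p^++\alpha}{p^-+\beta}.\tag{16}$$

**The bound on $T$.** Let $p=5\epsilon/(\ell D)$. The first instance has $p^\pm=p$. The second has $p^-=p$ and $p^+=(1+100\epsilon)p$. Suppose $\pi$ is $\epsilon$-optimal for the first. We claim that $\min\{\alpha,\beta\}\le p$.

To see this, assume $\alpha,\beta>0$ and, by symmetry, $X\alpha\ge Y\beta$. Let $F_i^+$ and $F_i^-$ be the stationary rates of successful right and left moves across the edge $\{i,i+1\}$. Then $F_i^+-F_i^-=X\alpha-Y\beta\ge0$. Let $\gamma_i>0$ be the increment across this edge of the probability of hitting $\ell$ before $0$, so that $\sum_i\gamma_i=1$. Harmonicity at each interior state $i$ gives

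$$F_{i-1}^-\gamma_{i-1}=F_i^+\gamma_i\ge F_i^-\gamma_i .$$

Also $F_{\ell-1}^-\gamma_{\ell-1}=Y\beta$. Thus $F_i^-\ge Y\beta/\gamma_i$ for every $i$. Moves occupy a fraction at most $2\epsilon$ of the time, so

$$2\epsilon\theta\ge\sum_iF_i^-\ge Y\beta\sum_i\frac1{\gamma_i}\ge Y\beta\,\ell^2 .$$

This gives $\beta\le p$ and proves the claim.

By the claim, (15) and (16), we have $p+\alpha\le4p$. Passing to the second instance therefore multiplies the right side of (16) by at least $1+25\epsilon>e^{20\epsilon}$. So $\pi$ is not $\epsilon$-optimal there. Each step has divergence at most $Cp\epsilon^2$, and (14) gives $T\ge c\ell D/\epsilon^3$. This proves Theorem 4.5. ∎

**Limited stochasticity.** Take $D=4S$, so that $\ell=S-1$, and let $\epsilon=10^{-3}$ and $p=10^{-4}/(DT)$. The two instances have $(p^+,p^-)=(p,p)$ and $(4p,p)$.

Suppose a policy is $\epsilon$-optimal for both and has a greedy decision. It then never uses one of the moves, so $\alpha=0$ or $\beta=0$. By (15) and (16) in the first instance, $\alpha\le p$. Passing to the second instance multiplies $Y/X$ by $(4p+\alpha)/(p+\alpha)\ge5/2$, which contradicts (15).

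The laws of the algorithm's output in the two instances are within total variation distance $3pT<0.05$. In either instance, the output is therefore $\epsilon$-optimal for both with probability at least $0.8-0.05$. Such an output has no greedy decision. This proves Theorem 4.7. ∎

### E.2 Proof of Theorem 4.6

The construction contains a geometric sequence of time scales, so that a policy is sensitive to the unknown parameter however rarely it uses the costly action.

The states are $0,\dots,k-1$. Let $p=2^{-k}\le\epsilon/T$, $\sigma(x)=(-1)^x$ and $\nu_\eta=(\mathbf 1+\eta\sigma)/k$, where $\mathbf 1$ is the all-ones vector. Let $\mathcal L$ be the Laplacian of the star that joins $0$ to each $i\ge1$ with weight $f_i=2^{-i-1}$. The two actions have kernels

$$P(\cdot|x,\text{jump})=\nu_\eta,\qquad P(\cdot|x,\text{work})=(1-p)\mathbf 1_x-\mathcal L(x,\cdot)+p\,\nu_\eta .$$

The reward indicates work in an even state. The first utility indicates work in an odd state and has threshold $1/2-p$. The second utility indicates work in state $0$ and has threshold $1/(2k)$. The first instance uses $\nu_0$, and the second uses $\nu_\eta$ with $\eta=2^{12}k^3\epsilon\le1/8$. Repeated jumps show that the diameter is at most $2k$.

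In either instance, put work mass $t/k$ and jump mass $pt\big(\nu_\eta(x)/(1-\eta)-1/k\big)$ on each state $x$, reading $\eta=0$ in the first instance. This weight has zero imbalance, and its total is 1 for some $t\ge1-p$. So both instances are feasible, with $J^*\ge1/2-p$.

For a stationary policy, let $\omega(x)$ be the long-run frequency of working in $x$, and let $F=1-(1-p)|\omega|\ge p$ be the rate at which the state is redrawn from $\nu_\eta$. An $\epsilon$-optimal mixed policy works at least a fraction $1/2-2\epsilon$ of the time in each parity. With expectations over the mixture, it satisfies

$$|\mathbb E\langle\sigma,\omega\rangle|\le4\epsilon,\qquad\mathbb EF\le5\epsilon,\qquad\mathbb E\,\omega(0)\ge\frac1{2k}-\epsilon .\tag{17}$$

From here on, $\omega$ and $F$ refer to the first instance and $\omega'$ to the second.

**Lemma E.1.** *Every stationary policy has $\langle\sigma,\omega'-\omega\rangle\ge0$. If $\omega(0)>1/(8k)$ and $F<1/(128k)$, then $\langle\sigma,\omega'-\omega\rangle\ge\eta/(64k^2)$.*

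*Proof.* All transition probabilities are positive, so the frequencies are continuous in the policy. We may thus assume $\pi(\text{work}|x)>0$ for all $x$. Put

$$j_x=p+\frac{\pi(\text{jump}|x)}{\pi(\text{work}|x)},\qquad U=(\mathcal L+\operatorname{diag}j)^{-1}.$$

The matrix $U$ is symmetric, positive definite and entrywise nonnegative. Stationarity and normalization read

$$\omega=FU\nu_0,\qquad 1/F=1+(1-p)\mathbf 1^\top U\nu_0,$$

and likewise with $\nu_\eta$ in the second instance. Write $s_0=\mathbf 1^\top U\mathbf 1/k$, $s_1=\sigma^\top U\mathbf 1/k$ and $s_2=\sigma^\top U\sigma/k$. Then $|s_1|\le s_0$, $s_1^2\le s_0s_2$ and $Fs_0=|\omega|$. Therefore

$$\langle\sigma,\omega'-\omega\rangle=\frac{\eta F\big(s_2+(1-p)(s_0s_2-s_1^2)\big)}{1/F+(1-p)\eta s_1}\ \ge\ \frac{\eta(1-p)}{1+\eta}\,|\omega|\,F\Big(s_2-\frac{s_1^2}{s_0}\Big)\ge0 .\tag{18}$$

Now assume $\omega(0)>1/(8k)$ and $F<1/(128k)$. Let $i$ be the largest index with $f_i\ge16kF$. Since $f_2=1/8$ and $f_{k-1}=p\le F$, we have $2\le i\le k-2$. By maximality, $f_i<32kF$ and $f_{i-1}<64kF$.

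Summing the stationarity equations gives $\sum_xj_x\omega(x)=F$. The equation at a leaf $x$ then gives $\omega(x)\ge\omega(0)-F/f_x$. For $x\in\{i-1,i\}$, it follows that $\omega(x)\ge1/(16k)$ and $j_x\le16kF$.

Let $\phi=\mathbf 1_i-\mathbf 1_{i-1}$. It is orthogonal to $\mathbf 1$, it has $\langle\sigma,\phi\rangle^2=4$, and

$$\phi^\top U^{-1}\phi=f_i+f_{i-1}+j_i+j_{i-1}\le128kF .$$

By Cauchy–Schwarz,

$$k\Big(s_2-\frac{s_1^2}{s_0}\Big)=\min_{t\in\mathbb R}(\sigma-t\mathbf 1)^\top U(\sigma-t\mathbf 1)\ge\frac{\langle\sigma,\phi\rangle^2}{\phi^\top U^{-1}\phi}\ge\frac1{32kF}.$$

Since $(1-p)|\omega|/(1+\eta)=(1-F)/(1+\eta)\ge1/2$, inequality (18) proves the lemma. ∎

Consider a mixed policy that is $\epsilon$-optimal for the first instance. By (17) and Markov's inequality, a policy drawn from it meets both conditions of the lemma with probability at least

$$\frac1{2k}-\epsilon-\frac1{8k}-640k\epsilon\ge\frac1{4k}.$$

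Hence $\mathbb E\langle\sigma,\omega'-\omega\rangle\ge\eta/(256k^3)=16\epsilon$. By the first inequality in (17), the mixture is not $\epsilon$-optimal for the second instance.

A jump has divergence $-\frac12\log(1-\eta^2)\le\eta^2$. By convexity, a work step has divergence at most $p\eta^2$. Since $pT\le1$, inequality (14) shows that the expected number of jumps in the first instance is at least $1/(2\eta^2)-1$. Regret plus the first violation is at least the number of jumps minus $2pT$. One of the two therefore has expectation at least

$$\frac12\Big(\frac1{2\eta^2}-3\Big)\ge\frac1{8\eta^2}=\frac{2^{-27}}{k^6\epsilon^2}.\qquad∎$$
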